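# Computing Large Independent Sets in Nearly t-perfect Graphs of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

A graph is $t$-perfect if the odd cycle relaxation of its stable set problem has no integrality gap. We study graphs whose gap is at most $1+\varepsilon$ for all nonnegative weights. For all $d$ and $\delta>0$ we give an $\varepsilon>0$, independent of the number of nodes, and a deterministic polynomial time algorithm that computes a $(1-\delta)$-approximate maximum weight stable set in every such graph of maximum degree $d$. The algorithm is a local search, and it also applies to sparse set packing programs whose gap is sufficiently close to 1. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we show that $\varepsilon$ must depend on $d$: for fixed $\varepsilon$ and unrestricted degree, no constant factor can be achieved.

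## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ nodes and weights $w\in\mathbb{Q}^V_{\ge0}$. A set of nodes is *stable*, or *independent*, if it spans no edge. We write $\mathrm{STAB}(G)$ for the convex hull of the incidence vectors of stable sets, and $y(S)$ for $\sum_{v\in S}y_v$. The weight of a stable set is at most the value of the *odd cycle relaxation*

$$
\begin{array}{lrl}
(1.1)\qquad & \max & w^Ty\\
& \{u,v\}\in E: & y_u+y_v\le 1,\\
& C \text{ odd cycle}: & y(C)\le(|C|-1)/2,\\
& v\in V: & 0\le y_v\le 1.
\end{array}
$$

Denote its feasible region by $P_{\mathrm{odd}}(G)$ and put

$$(1.2)\qquad \operatorname{gap}(G)=\min\{g : P_{\mathrm{odd}}(G)\subseteq g\cdot\mathrm{STAB}(G)\}.$$

This is the largest ratio between the fractional and the integral optimum over all nonnegative weights. The graphs of gap 1 are Chvátal's *$t$-perfect* graphs [8].

Eisenbrand, Funke, Garg and Könemann [10] find a maximum cardinality stable set of a $t$-perfect graph without using anything about its structure. They approximate the value of (1.1) within $1+1/n$, which determines the stability number, and they call this *counting oracle* on $O(n)$ induced subgraphs. Deleting nodes does not increase the gap, so their method tolerates a gap of $1+\varepsilon$ when $\varepsilon$ is of order $1/n$. For larger $\varepsilon$, each decision may lose a factor $1+\varepsilon$, and the guarantee becomes $(1+\varepsilon)^{-n}$.

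Suppose, then, that the gap is $1+\varepsilon$ for a small constant $\varepsilon$. The oracle tells us that a stable set of almost the fractional value exists. *Can such a set be found?* We cannot expect an exact optimum. Replacing the edges of a cubic graph by long odd paths preserves NP-hardness [23] and brings the gap arbitrarily close to 1 (see Lemma 4.1).

**1.1 Main results.** The answer is yes for graphs of bounded degree. For $d\ge2$ and $0<\delta\le1/2$ there is an
$$\varepsilon=\exp\!\big(-(d/\delta)^{O(\delta^{-1}\log(1/\delta))}\big)$$
such that, in graphs of maximum degree $d$ and gap at most $1+\varepsilon$, a stable set of at least $1-\delta$ times the value of (1.1) can be computed in polynomial time (Theorem 3.1). The final remarks of [10] raise the possibility of passing directly from a fractional solution to an integral one. Our algorithm does so without a counting oracle, although the polytope may have fractional vertices.

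The method is not tied to graphs. Consider a set packing program with a 0/1 matrix, bounded integer capacities, and at most $\Delta$ ones in each row and column. Here a gap of $1+(\delta/\Delta)^{O(\delta^{-1}\log(1/\delta))}$ suffices (Corollary 2.1). For graphs of bounded degree we also obtain a robust form of the characterization of perfect graphs by the theta body (Proposition 3.1).

Without a degree bound the answer is no, assuming the Unique Games Conjecture. For all small $\varepsilon,\delta>0$ it is then NP-hard, under randomized reductions, to distinguish graphs of fractional chromatic number at most $2+2\varepsilon$ from graphs with no stable set of size $\delta n$ (Theorem 4.1). Graphs of the first kind have gap at most $1+\varepsilon$.

**1.2 Related work.** Carr, Haddadan and Phillips [7] ask how well a relaxation can be rounded when only a bound $g$ on the gap of the given instance is known. For 0/1 minimization problems they obtain a factor $g^s$, where $s$ is the support size of the fractional solution. We know of no earlier general guarantee that tends to 1 with the gap and is independent of $n$. Feige and Jozeph [11] show that estimating an optimum can be easier than approximating it. The rounding schemes for column-sparse packing [5] and for constraint satisfaction [24] are measured against the worst gap of a whole problem class. For graphs of fractional chromatic number close to 2, the rounding of Karger, Motwani and Sudan [15] already gives the conclusion of Theorem 3.1, with much better constants. The analogue of (1.2) for clique inequalities is the imperfection ratio of Gerke and McDiarmid [13]. The algorithms of [14] and [1] concern graphs for which this ratio is exactly 1.

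Our argument borrows an idea from Bansal's discrepancy algorithm [3]: a nonconstructive existence statement supplies a positive semidefinite matrix at every step. Steering a partial solution by the second derivative of a regularized potential is also known from discrepancy theory; see Pesenti and Vladu [22].

The hardness proof starts from the reduction of Dinur, Mossel and Regev [9] and uses random sparsification as in [2]. Using many labelings to bound a fractional chromatic number goes back to Feige and Kilian [12]. In the almost bipartite instances of Bansal and Khot [4], a small set of nodes is uncontrolled, so their gap need not be small. Hardness for 3-colorable graphs was proved conditionally in [6] and announced unconditionally in [21], but 3-colorability does not force the gap close to 1.

## 2 A local search algorithm for nearly integral packing problems

Let $U$ be a set of $n$ elements. Let $\mathcal S$ be a list of $m$ subsets of $U$ that includes all singletons, with integer capacities $1\le c_S\le|S|$. We consider

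$$
\begin{array}{lrl}
(2.3)\qquad & \max & w^Ty\\
& S\in\mathcal S: & y(S)\le c_S,\\
& e\in U: & y_e\ge0.
\end{array}
$$

Let $P$ be the feasible region, $P_I$ the convex hull of its 0/1 points, and $\mathrm{LP}$ the optimal value. We scale $w\ge0$ so that its largest entry is 1. Then $1\le\mathrm{LP}\le n$. The *slack* of $S$ at $y$ is $\sigma_S=1-y(S)/c_S$.

We will need only the second moments of integral solutions. Call $z$ *admissible* if there is a positive semidefinite matrix $\Sigma$ with

$$(2.4)\qquad \Sigma_{ee}=z_e(1-z_e)\quad(e\in U),\qquad \chi_S^T\Sigma\chi_S\le z(S)\,(c_S-z(S))\quad(S\in\mathcal S),$$

where $\chi_S$ is the incidence vector of $S$. Every $z\in P_I$ is admissible. Indeed, $z$ is the mean of a random feasible 0/1 vector $X$, and the covariance matrix of $X$ satisfies (2.4) because $X(S)^2\le c_SX(S)$.

Fix a power of two $p\ge2$ and let $a=1/p$. Fix rational numbers $b_S\in(0,1/2]$ and let $\varepsilon=\min_S b_S^p$. Until Theorem 2.1 we make two assumptions.

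**(A)** $\sum_{S}b_S\,c_S\,w(S)\le a\cdot\mathrm{LP}$.

**(B)** If $y\ge0$ and $\sigma_S\ge b_S^p$ for all $S$, then $y/(1+\varepsilon)$ is admissible.

The algorithm stays in the convex set $P'=\{y\ge0:\sigma_S\ge b_S^p/2\text{ for all }S\}\subseteq P$. With a point $y\in P'$ we associate the *prices*
$$x_S=4\,b_S\,w(S)\,\sigma_S^{-a},$$
which play the role of the variables of the dual covering program. We measure how fractional $y$ is by $\Phi(y)=\sum_e w_ey_e(1-y_e)$. For $0<\tau\le1$ our potential is

$$F_\tau(y)=w^Ty-\tau\,\Phi(y)+B(y),\qquad B(y)=\frac{4}{1-a}\sum_S b_S\,c_S\,w(S)\,\sigma_S^{1-a}.$$

By (A) we have $0\le B(y)\le8a\cdot\mathrm{LP}$. The gradient and the Hessian $H$ of $F_\tau$ satisfy

$$(2.5)\qquad \frac{\partial F_\tau}{\partial y_e}=w_e(1-\tau+2\tau y_e)-\sum_{S\ni e}x_S\ \le\ 2w_e-\sum_{S\ni e}x_S,$$

$$(2.6)\qquad v^THv=2\tau\sum_e w_ev_e^2-a\sum_S\frac{x_S\,v(S)^2}{c_S\,\sigma_S}.$$

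The exponent $1-a$ is chosen to produce the small factor $a$ in (2.6). The denominator $\sigma_S$ will cancel against the variance bound in (2.4). So if the prices do not cover any element of the support too heavily, a point that is still quite fractional cannot be a local maximum.

LEMMA 2.1. *Let $y\in P'$ satisfy $\sum_{S\ni e}x_S<4w_e$ for every $e$ with $y_e>0$. Then $\sigma_S\ge b_S^p$ for all $S$. If moreover*
$$(2.7)\qquad \tau\,\Phi(y)>8a\,w^Ty+a,$$
*then the principal submatrix of $H$ on the support of $y$ has an eigenvalue of at least $a/n$.*

*Proof.* If $S$ misses the support, then $\sigma_S=1$. If it contains an element $e$ of the support, then $4b_Sw_e\sigma_S^{-a}\le x_S<4w_e$, so $\sigma_S>b_S^p$.

By (B), the point $z=y/(1+\varepsilon)$ has a matrix $\Sigma$ as in (2.4). We have $\Sigma_{ee}\ge y_e(1-y_e)/2$. Also $c_S-z(S)\le c_S(\sigma_S+\varepsilon)\le2c_S\sigma_S$, and hence $\chi_S^T\Sigma\chi_S\le2\,y(S)\,c_S\sigma_S$. Now (2.6) gives

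$$\operatorname{tr}(H\Sigma)\ \ge\ \tau\Phi(y)-2a\sum_Sx_S\,y(S)\ =\ \tau\Phi(y)-2a\sum_ey_e\sum_{S\ni e}x_S\ \ge\ \tau\Phi(y)-8a\,w^Ty\ >\ a.$$

The matrix $\Sigma$ is positive semidefinite, has trace at most $n$, and vanishes outside the support of $y$. The claim follows. ∎

The algorithm never computes $\Sigma$. It begins with a point of $P$ of value at least $(1-a)\mathrm{LP}$, obtained from an approximation scheme for fractional packing such as [25]. It multiplies this point by $1-a$ and sets to zero all coordinates with $w_e<a/n$. Call the result $y$ and let $\tau=a$. All slacks are at least $a\ge2^{-p}$, so $y\in P'$. Furthermore

$$(2.8)\qquad F_\tau(y)\ge(1-a)\,w^Ty\ge(1-4a)\,\mathrm{LP}.$$

Put $K=32mn^3/\varepsilon^2$ and $h=a/(2nK)$. Each round carries out the first applicable rule below.

1. If $0<y_e<h$ for some $e$, set $y_e=0$.
2. If $y_e>0$ and $\sum_{S\ni e}x_S\ge3w_e$ for some $e$, decrease $y_e$ by $h$.
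3. If (2.7) holds, find a vector $v$ that vanishes outside the support of $y$ and has $\|v\|_2\le1$ and $v^THv\ge a/(2n)$. Move to whichever of $y+hv$ and $y-hv$ has the larger potential.
4. If $\tau<1$, double $\tau$. Otherwise stop.

LEMMA 2.2. *The point $y$ stays in $P'$. Every application of rule 2 or rule 3 increases the potential by at least $h^2a/(6n)$. All applications of rules 1 and 4 together decrease it by at most $(1+9\log_2p)\,a\cdot\mathrm{LP}$.*

*Proof.* When rule 1 does not apply, all positive coordinates are at least $h$, so rules 2 and 3 keep $y\ge0$. Rules 1 and 2 decrease no slack. When rule 3 is used, Lemma 2.1 shows that $v$ exists and that $\sigma_S\ge b_S^p$. The step changes each slack by at most $h\sqrt n\le\varepsilon/2$. Thus both $y+hv$ and $y-hv$ lie in $P'$.

On $P'$ we have $x_S\le8n$ and $\sigma_S\ge\varepsilon/2$. The third derivative of $F_\tau$ in direction $v$ is
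$$-a(1+a)\sum_S\frac{x_S\,v(S)^3}{c_S^2\,\sigma_S^2}.$$
If $\|v\|_2\le1$, then $|v(S)|\le\sqrt n$, so this expression and (2.6) are both at most $K$ in absolute value.

The support never grows, so its elements have $w_e\ge a/n$. By (2.5) and Taylor's formula, rule 2 gains at least $ha/n-Kh^2/2=3ha/(4n)$. In rule 3 the first order terms of the two candidates cancel. The better candidate therefore gains at least $h^2a/(4n)-Kh^3/6=h^2a/(6n)$.

Rule 1 is used at most $n$ times. By (2.5) it loses at most $2h$ each time, and $2hn\le a$. The parameter $\tau$ is doubled $\log_2p$ times. At each doubling (2.7) fails, so the loss is $\tau\Phi(y)\le9a\cdot\mathrm{LP}$. ∎

THEOREM 2.1. *Under assumptions (A) and (B), one can compute, in time polynomial in the input length and $1/\varepsilon$, a point $y\in P$ with the following property. For every $c\ge1$, the set $I_c=\{e:y_e>c/(c+1)\}$ has weight*
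$$w(I_c)\ \ge\ \Big(1-\frac{13+9c+9\log_2p}{p}\Big)\,\mathrm{LP}.$$

*Proof.* When the algorithm stops, $\tau=1$ and (2.7) fails, so $\Phi(y)\le9a\cdot\mathrm{LP}$. Since $F_1(y)=\sum_ew_ey_e^2+B(y)$, inequality (2.8) and Lemma 2.2 give
$$\sum_ew_ey_e^2\ \ge\ \big(1-(13+9\log_2p)\,a\big)\,\mathrm{LP}.$$
An element outside $I_c$ has $y_e^2\le c\,y_e(1-y_e)$. Hence $w(I_c)\ge\sum_ew_ey_e^2-c\,\Phi(y)$, which is the stated bound.

The potential lies between $0$ and $5n$, and $p\le1/\varepsilon$. By Lemma 2.2 the number of rounds is polynomial in $n$, $m$ and $1/\varepsilon$. Rule 3 needs a largest eigenvalue only to inverse polynomial accuracy. A suitable vector is found by power iteration with the relevant submatrix of $H+K\cdot\mathrm{Id}$, started from each unit vector.

Inverse polynomial precision also suffices for the prices and the potential. With approximate prices, rule 2 is used only if the sum in its test is at least $5w_e/2$, and skipped only if all these sums are below $4w_e$. Lemma 2.1 then still applies, and the gains in Lemma 2.2 change by at most a constant factor. Rounding the initial point and the vectors $v$ towards zero keeps $y$ on a grid of inverse polynomial mesh. So the algorithm is polynomial in the bit model. ∎

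COROLLARY 2.1. *Suppose that every set has at most $\Delta$ elements, every element lies in at most $\Delta$ sets, and all capacities are at most $c$. Let $p\ge2$ be a power of two and $\varepsilon=(p\Delta^3)^{-p}$. If $P\subseteq(1+\varepsilon)P_I$, then a 0/1 solution of (2.3) of weight at least $(1-(13+9c+9\log_2p)/p)\,\mathrm{LP}$ can be computed in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* Take $b_S=1/(p\Delta^3)$. The constant vector $1/\Delta$ is feasible, so $\sum_Sc_Sw(S)\le\Delta^2w(U)\le\Delta^3\mathrm{LP}$. This gives (A), and (B) follows from the hypothesis. The set $I_c$ is feasible, because $c_S+1$ of its elements in $S$ would give $y(S)>(c_S+1)\,c/(c+1)\ge c_S$. ∎

## 3 Computing a large stable set of a nearly t-perfect graph

Let $G$ have maximum degree at most $d$, where $d\ge2$. Corollary 2.1 does not apply to (1.1), since a node may lie on exponentially many odd cycles. Discarding the cycles longer than $L$ does not help either. It can raise the gap by about $1/L$, while the corollary would require an $\varepsilon$ exponentially small in $L$.

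We therefore use different parameters $b_S$ for edges and for cycles. Assumption (B) concerns only points at which every edge has some slack, and at such points the long cycle inequalities hold automatically. For a power of two $p\ge2$ put

$$(3.9)\qquad L=\big(6p(d+1)\big)^p,\qquad \varepsilon=\big(6pLd^L\big)^{-p}.$$

Let $U=V$, and let $\mathcal S$ consist of

- the nodes and the edges, with $c_S=1$ and $b_S=1/(6p(d+1))$;
- the node sets of the odd cycles of length at most $L$, with $c_S=(|S|-1)/2$ and $b_S=1/(6pLd^L)$.

Then $\varepsilon=\min_Sb_S^p$, $P\supseteq P_{\mathrm{odd}}(G)$ and $P_I=\mathrm{STAB}(G)$.

LEMMA 3.1. *If $\operatorname{gap}(G)\le1+\varepsilon$, then this system satisfies (A) and (B).*

*Proof.* A node lies in at most $d+1$ sets of the first kind. It lies in at most $d^L$ sets of the second kind, each of capacity at most $L$. Thus $\sum_Sb_Sc_Sw(S)\le w(V)/(3p)$. The constant vector $1/3$ is feasible, so $w(V)\le3\,\mathrm{LP}$, and (A) follows.

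Let $y$ be as in (B). Every edge has slack at least $1/L$. Summing over the edges of an odd cycle $C$ with $|C|>L$ gives
$$y(C)\le\frac{|C|}{2}\Big(1-\frac1L\Big)\le\frac{|C|-1}{2}.$$
Hence $y\in P_{\mathrm{odd}}(G)$, and $y/(1+\varepsilon)\in\mathrm{STAB}(G)$ is admissible. ∎

THEOREM 3.1. *Let $d\ge2$, let $p\ge2$ be a power of two, and define $\varepsilon$ by (3.9). Given a weighted graph $G$ of maximum degree at most $d$ with $\operatorname{gap}(G)\le1+\varepsilon$, one can deterministically compute a stable set whose weight is at least*
$$1-\frac{22+9\log_2p}{p}$$
*times the value of (1.1). The running time is polynomial in the input length and $1/\varepsilon$.*

*Proof.* The list $\mathcal S$ has at most $n/\varepsilon$ members and can be enumerated within the time bound. Apply Theorem 2.1 with $c=1$. By the edge inequalities, the set $I_1=\{v:y_v>1/2\}$ is stable. ∎

Choosing $p=\Theta(\delta^{-1}\log(1/\delta))$ gives the statement in Section 1.1. For unit weights, a bound $\bar d$ on the average degree is enough. At most $\delta n/3$ nodes have degree above $3\bar d/\delta$. Deleting them costs at most a $\delta$ fraction of the value of (1.1), since that value is at least $n/3$.

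**3.1 Cliques in place of odd cycles.** Let $\mathrm{QSTAB}(G)$ be the polytope given by the nonnegativity and clique inequalities. The *theta body* $\mathrm{TH}(G)$ consists of the vectors $z$ for which some symmetric matrix $Y$ has diagonal $z$, vanishes on the edges, and makes $Y-zz^T$ positive semidefinite [14, 18]. It lies between $\mathrm{STAB}(G)$ and $\mathrm{QSTAB}(G)$. Grötschel, Lovász and Schrijver [14] proved that $\mathrm{QSTAB}(G)=\mathrm{TH}(G)$ implies $\mathrm{QSTAB}(G)=\mathrm{STAB}(G)$. Since our analysis uses only second moments, it gives an approximate version.

PROPOSITION 3.1. *Let $G$ have maximum degree at most $d$, and let $p\ge128$ be a power of two. If $\mathrm{QSTAB}(G)\subseteq\big(1+(8^dp)^{-p}\big)\mathrm{TH}(G)$, then*
$$\Big(1-\frac{22+9\log_2p}{p}\Big)\mathrm{QSTAB}(G)\subseteq\mathrm{STAB}(G).$$

*Proof.* Let $\mathcal S$ be the list of nonempty cliques, with capacities 1. For $z\in\mathrm{TH}(G)$, the matrix $\Sigma=Y-zz^T$ satisfies (2.4) with equality. So the proof of Corollary 2.1 applies with $\Delta=2^d$ and $c=1$, for every $w\ge0$. Both polytopes are down-closed, and the inclusion follows. ∎

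## 4 The dependence on the degree is unavoidable

We now show that no single $\varepsilon$ serves for all degrees. The hard graphs will have small *fractional chromatic number* $\chi_f$. Recall that $\chi_f(G)\le t$ if and only if some random stable set contains every node with probability at least $1/t$.

LEMMA 4.1. *If $\chi_f(G)\le2+2\varepsilon$, then $\operatorname{gap}(G)\le1+\varepsilon$.*

*Proof.* Drop the odd cycle inequalities from (1.1). Every vertex $y$ of the resulting polytope is half-integral [19]. Let $V_1$ and $V_{1/2}$ be the nodes of value $1$ and $1/2$, and let $I$ be the random stable set. Then $V_1\cup(I\cap V_{1/2})$ is stable, and its expected incidence vector dominates $y/(1+\varepsilon)$. ∎

A *unique game* is a bipartite multigraph with sides $X$ and $Y$ in which each edge $uv$, with $u\in X$ and $v\in Y$, carries a permutation $\pi$ of $[R]=\{1,\dots,R\}$. A labeling $\ell$ *satisfies* the edge if $\pi(\ell(v))=\ell(u)$. The *value* of the game is the largest fraction of edges satisfied by one labeling. The Unique Games Conjecture [16] states that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$. One may assume that all nodes of $Y$ have the same degree [17]. A proof of the conjecture has been announced in [20]; we keep it as a hypothesis.

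The difficulty is that a good labeling leaves some edges unsatisfied, whereas $\chi_f$ is sensitive to every node. We play $k$ copies of the game at once and read the labeling in a random copy. This serves almost all edges of the graph we construct. We then show that the other edges have a neighborhood without cycles, which can be treated separately.

Fix $\varepsilon\in(0,1]$ and $\delta>0$, and choose an odd $q$ with
$$(4.10)\qquad \frac12-\frac2q\ \ge\ \frac1{2+2\varepsilon}.$$
The parameters $\rho$, $k$ and $\eta$ will be chosen below. Let $\nu$ be the distribution of the $X$-end of a uniformly random edge. A *random constraint at* $u\in X$ is a pair $(v,\pi)$. With probability $1-\rho$ it comes from a uniformly random edge at $u$. With probability $\rho$, both $v\in Y$ and $\pi$ are uniform and independent.

If $u$ is drawn from $\nu$, then $v$ is uniform. If the value is at least $1-\eta$, some labeling satisfies this random constraint with probability at least $1-\eta-\rho$. If the value is at most $\eta$, then $1/R\le\eta$, and every labeling satisfies it with probability at most $\eta$.

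Let $\Omega=(Y\times\mathbb Z_q^R)^k$. Our graph has $|\Omega|$ copies of each element of $\Omega$ as its nodes, so there are $N=|\Omega|^2$ nodes. To draw a *random arc*, choose independently for each $i\in[k]$

- a node $u_i$ from $\nu$, and two independent random constraints $(v_i,\pi_i)$ and $(v_i',\pi_i')$ at $u_i$;
- a uniform $z_i\in\mathbb Z_q^R$, and $z_i'$ obtained from $z_i$ by adding an independent uniform $\pm1$ to each entry.

The tail of the arc is a random copy of $(v_i,z_i\circ\pi_i)_{i\le k}$. Its head is an independent random copy of $(v'_i,z'_i\circ\pi'_i)_{i\le k}$. This distribution is invariant under reversal, and each end is uniform.

LEMMA 4.2. *There are $\gamma,s>0$, depending only on $q$ and $\delta$, with the following property. If the game has value at most $\eta\le s/k$, then every set of at least $\delta N$ nodes contains both ends of a random arc with probability at least $\gamma$.*

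*Proof.* We use the low-degree influences $\mathrm{Inf}_j^{\le D}(f)$ of a function $f:\mathbb Z_q^r\to[0,1]$, as defined in [9]. They are convex in $f$, each is at most 1, and their sum over $j$ is at most $D$. The nontrivial eigenvalues of the $\pm1$ walk on $\mathbb Z_q$ have absolute value below 1. Theorem 3.1 of [9] therefore gives $\gamma_0,\kappa>0$ and $D$, depending only on $q$ and $\delta$, such that for every $r$
$$\mathbb Ef\ge\delta/2\ \text{ and }\ \max_j\mathrm{Inf}_j^{\le D}(f)<\kappa\quad\text{imply}\quad\mathbb E\,f(z)f(z')\ge\gamma_0.$$
Here $z$ is uniform and $z'-z$ is an independent uniform $\pm1$ vector. Put $\gamma=\gamma_0\delta/4$ and $s=\delta\kappa^2/(32D)$.

Suppose that a set violates the lemma. For $v\in Y^k$ and $z\in\mathbb Z_q^{[k]\times[R]}$, let $f_v(z)$ be the fraction of the copies of $(v,z)$ that lie in the set. For $u\in X^k$ let $g_u(z)=\mathbb E\,f_v(z\circ\pi)$. The expectation is over random constraints at $u_1,\dots,u_k$, and $\pi(i,t)=(i,\pi_i(t))$. We have $\mathbb E_u\mathbb E\,g_u\ge\delta$ and $\mathbb E_u\mathbb E\,g_u(z)g_u(z')<\gamma$. So with probability at least $\delta/4$ the function $g_u$ has a coordinate of influence at least $\kappa$. Call this coordinate $\ell(u)$.

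Fix such a $u$. By convexity, with probability at least $\kappa/2$ the coordinate $\pi^{-1}(\ell(u))$ has influence at least $\kappa/2$ on $f_v$. Each $f_v$ has at most $2D/\kappa$ such coordinates. Choose $\ell(v)$ among them at random, and choose all undefined labels arbitrarily. For some outcome, $\pi(\ell(v))=\ell(u)$ holds with probability at least $2s$.

For some $i$ it holds with both labels in $\{i\}\times[R]$ with probability at least $2s/k$. Fixing the other $k-1$ constraints suitably leaves a labeling of the original game that satisfies a random constraint with probability at least $2s/k>\eta$. This is a contradiction. ∎

We can now choose the remaining constants, in the following order. Let
$$\beta=\lceil1/\gamma\rceil,\qquad d=8\beta,\qquad\theta=\frac1{qd},\qquad\rho=\frac\theta{12}.$$
Choose $M$ with $(1-\rho)^M\le\theta/6$, and then $k$ so large that
$$(4.11)\qquad\lambda:=\frac2{k\theta}\ \le\ \big(16(2\beta)^5\big)^{-(M+3q)}.$$
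Finally let $\eta=\min\{\theta/12,\ s/k\}$.

Draw $\beta N$ independent random arcs and forget their directions. Put $g=\lfloor\log N/(4\log2\beta)\rfloor$. Delete all nodes of degree above $d$ and all nodes on cycles of length at most $g$, counting loops and parallel edges as cycles. Call the resulting graph $G$. The construction takes polynomial time. Below, "with high probability" means with probability tending to 1 as $N$ grows.

We will use the following first moment bound. Take a rooted tree with $t$ edges and *grow* it at random: the root is a uniform node, and each edge is a random arc conditioned on its tail being the parent. Consider a property of the grown tree that has probability $\xi$. There are at most $(2\beta N)^t$ ways to assign distinct drawn arcs, with directions, to the edges of the tree. Since tails are uniform, each assignment fits together and has the property with probability $N^{-(t-1)}\xi$. So the expected number of such copies is at most
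$$(4.12)\qquad N(2\beta)^t\,\xi.$$

LEMMA 4.3. *With high probability $G$ has at least $N/2$ nodes. If the game has value at most $\eta$, then with high probability $G$ has no stable set of size $\delta N$.*

*Proof.* At most $N/4$ nodes have degree above $d$. A grown path ends at its root with probability at most $N^{-1/2}$, since the last copy is chosen uniformly. By (4.12), the expected number of cycles of length $t\le g$ is at most $N^{1/2}(2\beta)^t\le N^{3/4}$. So with high probability only $o(N)$ nodes lie on such cycles.

By Lemma 4.2, a fixed set of at least $\delta N$ nodes spans no drawn arc with probability at most $(1-\gamma)^{\beta N}\le e^{-N}$. There are at most $2^N$ sets. ∎

Now suppose that the value is at least $1-\eta$, and fix an optimal labeling $\ell$. An arc is *bad in* $i$ if $\ell$ violates one of its two constraints of index $i$. It is *heavy* if it is bad in more than $\theta k$ indices. Let $Z$ be the set of ends of heavy edges of $G$, and let $W$ be the set of nodes at distance less than $q$ from $Z$ in $G$.

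LEMMA 4.4. *With high probability $G[W]$ is a forest.*

*Proof.* Start at any node, walk along at least $M$ grown arcs, and grow one more. We claim that this last arc is heavy with probability at most $\lambda$. The $Y$-components of the walk form $k$ independent Markov chains with uniform stationary distribution. In each step, each chain jumps to a fresh uniform node with probability $\rho$. So the last arc is bad in $i$ with probability at most
$$2(\eta+\rho)+(1-\rho)^M\le\theta/2,$$
independently for different $i$. Chebyshev's inequality proves the claim.

Suppose that $G[W]$ contains a cycle. Its length exceeds $g$. Put $M'=M+2q$ and $t=\lfloor g/(M+3q)\rfloor$. Take a path of length $tM'$ on the cycle, and let $r_j$ be its node at position $jM'$. For $j=1,\dots,t$ there is a path of length at most $q$ that starts at $r_j$ and ends with a heavy edge $e_j$. The union of all these paths is connected and has at most $g$ edges, so it is a tree. Root it at $r_0$. Both ends of $e_j$ have depth between $jM'-q$ and $jM'+q$.

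Grow a tree of this shape level by level. The depth ranges of consecutive marked edges $e_j$ are $M$ levels apart, and the first begins at depth at least $M$. By the claim, all $t$ marked edges are heavy with probability at most $\lambda^t$. There are at most $2\cdot8^g$ rooted trees with at most $g$ edges and a set of marked edges. Using (4.11), (4.12) and $N<(2\beta)^{4(g+1)}$, the expected number of configurations of this kind is at most
$$2\cdot8^g\,N(2\beta)^g\lambda^t\ \le\ 2(2\beta)^4\lambda^{-1}\,2^{-g},$$
which tends to zero. ∎

LEMMA 4.5. *If $G[W]$ is a forest, then $\chi_f(G)\le2+2\varepsilon$.*

*Proof.* If the $i$-th component of a node is $(v,z)$, call $z(\ell(v))\in\mathbb Z_q$ its *$i$-th color*. On an edge that is not bad in $i$, the $i$-th colors of the two ends differ by $\pm1$.

Choose independently and uniformly an index $i\in[k]$, a radius $r\in\{0,\dots,q-1\}$, one side of a fixed bipartition of $G[W]$, and a rotation $J$ of a maximum stable set of the cycle $\mathbb Z_q$. Let $I$ consist of

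- the nodes at distance less than $r$ from $Z$ that lie on the chosen side;
- the nodes at distance more than $r$ from $Z$ whose $i$-th color is in $J$ and that have no incident edge which is bad in $i$.

Each part is stable and no edge joins the two parts, so $I$ is stable.

A given node has distance exactly $r$ from $Z$ with probability at most $1/q$. Condition on any other value of $r$. If the node is closer than $r$, it belongs to $I$ with probability $1/2$. If it is farther, none of its edges is heavy, so it belongs to $I$ with probability at least $(q-1)/(2q)-d\theta=1/2-3/(2q)$. Every node thus lies in $I$ with probability at least $1/2-2/q$, and (4.10) completes the proof. ∎

Combining Lemmas 4.1 and 4.3–4.5, with $\delta/2$ in place of $\delta$, we obtain the following.

THEOREM 4.1. *Assume the Unique Games Conjecture. For all $\varepsilon\in(0,1]$ and $\delta\in(0,1/4)$ there is a $d$ such that it is NP-hard, under randomized reductions, to distinguish the following cases for a graph $G$ with $n$ nodes and maximum degree at most $d$:*

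1. *$\chi_f(G)\le2+2\varepsilon$, and hence $\operatorname{gap}(G)\le1+\varepsilon$;*
2. *every stable set of $G$ has fewer than $\delta n$ nodes.*

*In particular, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time algorithm finds a stable set within a constant factor of the maximum in all graphs of gap at most $1+\varepsilon$.*

## Final remarks

In graphs of bounded degree, the accuracy $1/n$ required by the counting oracle can be replaced by a constant, and under the Unique Games Conjecture this constant must depend on the degree. We have not determined the right dependence. The $\varepsilon$ of Theorem 3.1 is doubly exponentially small in $1/\delta$, and that of Corollary 2.1 is singly exponentially small. We do not know whether an $\varepsilon$ polynomial in $\delta/\log d$ would suffice.

The algorithm uses approximate $p$-th roots and power iteration, so it is not combinatorial in the strict sense of [10]. Its analysis also uses the gap for all weights, even when the objective is cardinality. It would be interesting to know whether a small gap for unit weights on all induced subgraphs is enough.
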